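\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hA}{\hat A}
\newcommand{\hM}{\hat M}

\title{Explanations in AI Supply Chains:\\ A Short Proof of the Exponential Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several organizations build one AI system, an explanation of its output is assembled from their separate, noisy explanations. Hopkins, Cen, Struckman, Ilyas, Videgaray, and Madry bounded the resulting error by an expression exponential in the depth of the supply chain. We give a shorter proof of their theorem, with the same constants and without a recurrence. A standard telescoping identity writes the error as a sum of orthogonal terms, one for each organization, and each of these yields one term of the bound. The same calculation exhibits chains of every depth that attain equality. We also give a brief proof of their second theorem, on fine-tuning.
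\end{abstract}

\section{Introduction}

An AI product is often a composition of models with different owners. Each owner can estimate how its own model responds to small changes of input, but none can probe the whole system. An explanation of the final decision is therefore obtained by multiplying estimates together.

For instance, suppose that a lender scores applications using one vendor's document reader, followed by a second vendor's risk model. An error made by the first vendor passes through the estimates of both later actors, while an error made by the lender passes through none. One would like to charge each actor for its own error, magnified once per actor downstream, and add up the charges.

Hopkins et al.\ \cite{HCS} formalized this setting. Their main result \cite[Theorem 1]{HCS} bounds the mean-squared error of the final explanation, and they prove it by deriving and solving a recurrence for the accumulated error. We show that the accounting just described already proves the theorem, because the charges are orthogonal.

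\paragraph{Our contributions.}
Our main contribution is a simpler proof of that theorem. Section~\ref{sec:background} compares it with earlier arguments, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:explanations} states the theorem and says in what sense it is tight, correcting the equality example in \cite{HCS}. Section~\ref{sec:fairness} treats the other theorem of \cite{HCS}, which is independent of the first. The whole proof of the main theorem is in Appendix~\ref{app:main}, and it relies on no cited result.

\section{Background and Related Work}\label{sec:background}

We first describe the existing proof, and then the work from which our tools come.

\subsection{The Recursive Proof}

Write $A_j$ and $\hA_j=A_j+\Delta_j$ for the exact and estimated explanations of actor $j$'s own model. Write $M_j$ and $\hM_j$ for those of the pipeline that ends at $j$. The proof in \cite[Appendix A]{HCS}, the only earlier one we know, starts from
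\begin{equation}\label{eq:old}
\hM_j-M_j=A_j(\hM_{j+1}-M_{j+1})+\Delta_j\hM_{j+1}+O(\delta),
\end{equation}
where $\delta$ is the radius of the explanations. Squaring gives six terms. The new noise $\Delta_j$ multiplies a matrix that contains all the upstream noise, so one of those terms is expanded again into three. The new cross term is removed using the fact that the accumulated error is centered. What remains is an inhomogeneous recurrence, which is then solved.

In our decomposition, $\Delta_j$ multiplies the \emph{exact} matrix $M_{j+1}$, whose norm is bounded by hypothesis. This removes the second expansion, the need to know the mean of the accumulated error, and the recurrence. Taking the limit in $\delta$ at the start removes the remainder terms.

\subsection{Related Work}

Widder and Nafus \cite{WN} and Cobbe et al.\ \cite{CVS} study how supply chains divide responsibility among actors. The theorem considered here quantifies one consequence of that division.

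Mathematically, the problem concerns products of independent random matrices. Huang et al.\ \cite[Section 5]{HNTW} use the split \eqref{eq:old}, without its remainder, to prove concentration for such products. Bakong et al.\ \cite[Section 2.4]{BMOS} derive the corresponding variance recursion for randomized backpropagation.

Neither of our two tools is new. The telescoping identity for a difference of products is classical. Kathuria, Mukherjee, and Srivastava \cite[Section 2]{KMS} use it as the Doob martingale of a random product, together with the matrix Freedman inequality, and theirs is the argument closest to ours. The Frobenius-norm orthogonality behind our identity \eqref{eq:one} appears in \cite[Section 2.3]{HNTW}. Our observation is that these two facts produce the bound of \cite{HCS} term by term.

\section{Linear Supply Chains As Compositions}\label{sec:model}

A linear supply chain of depth $d$ is a directed path $d\to d-1\to\cdots\to1$. Node $j$ owns a model $h_j$ with values in $\R^m$. The input $x\in\R^\rho$ enters at node $d$, and the pipeline ending at node $j$ is $f_j$, where
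\[
f_d=h_d,\qquad f_j=h_j\circ f_{j+1}\quad(j<d).
\]
We fix $x$ and let $z_j$ be the input to $h_j$, so that $z_d=x$ and $z_j=f_{j+1}(x)$ for $j<d$.

The setup in \cite{HCS} also lets every $h_j$ read $x$ directly, but the chain rule and the proof given there have no term for that dependence. The model above is the one to which they apply. Appendix~\ref{app:additional} covers direct access to $x$, as well as unequal output dimensions.

\section{Case Study 1: Explanation Error Along a Chain}\label{sec:explanations}

This section states the main theorem. The point of our proof is that \textbf{the error of the final explanation is an orthogonal sum with one term per actor}.

\subsection{Problem Setup}

\begin{definition}[Local linear explanation]\label{def:explanation}
The explanation $E_\delta(g,z)$ of a model $g$ at $z$ is the matrix $W$ that minimizes
\[
\E_u\left\|\frac{g(z+\delta u)-g(z)}{\delta}-Wu\right\|_2^2,
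\]
where $u$ is uniform on the unit ball.\footnote{The displayed definition in \cite{HCS} omits the division by $\delta$, although the text and proof there use convergence to the Jacobian. Without the division, all explanations tend to zero, so \eqref{eq:chain} still holds in the limit and our proof of the upper bound is unchanged. We also absorb the transpose in their chain rule into our matrices, so their $\dim_2(\Delta)$ is our $m$.}
\end{definition}

If $g$ is smooth near $z$, then $E_\delta(g,z)$ tends to the Jacobian $J_g(z)$ as $\delta\to0$. Indeed, the difference quotient tends to $J_g(z)u$ uniformly on the ball, and least-squares fitting is an orthogonal projection, hence continuous.

\paragraph{Passing explanations downstream.}
Let $A_j=E_\delta(h_j,z_j)$ and $M_j=E_\delta(f_j,x)$. Node $j$ knows only an estimate $\hA_j=A_j+\Delta_j$, which it multiplies by the report of its parent. Its own report and the error of that report are
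\[
\hM_j=\hA_j\hA_{j+1}\cdots\hA_d,
\qquad
e_j=\E\|\hM_j-M_j\|_F^2 .
\]

\subsection{Each Actor Contributes One Term to the Bound}

\begin{theorem}[{\cite[Theorem 1]{HCS}}]\label{thm:main}
Let each $\Delta_j$ have i.i.d.\ entries with mean zero and variance $\sigma^2$. Suppose that
\begin{enumerate}
\item[(i)] $\|A_j\|_2^2\le C_1$ and $\|M_{j+1}\|_F^2\le C_2$ for all $j<d$ and all small $\delta$;
\item[(ii)] each $h_j$ is smooth near $z_j$;
\item[(iii)] each $\Delta_j$ is independent of $(\Delta_{j+1},\dots,\Delta_d)$.
\end{enumerate}
Put $C_3=C_1+m\sigma^2$ and $C_4=m\sigma^2C_2$. Then, in the limit $\delta\to0$,
\begin{equation}\label{eq:main}
e_1\le C_3^{d-1}e_d+C_4\sum_{\tau=1}^{d-1}C_3^{\tau-1}.
\end{equation}
The bound is tight: for all $d,m,\rho,\sigma$, and $C_2$, some chain with $C_1=1$ attains equality.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The constants are those obtained in \cite{HCS}, and the additional centering hypothesis (iv) stated there is not needed. In \eqref{eq:main}, actor $\tau<d$ introduces an error of mean square at most $C_4$, and actor $d$ introduces one of mean square $e_d$. Each actor downstream then magnifies it by at most $C_3$.

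The value $C_1=1$ in the equality case deserves a comment. The example in \cite{HCS} sets $A_j=\sqrt{C_1}\,I$ and $M_{j+1}=\sqrt{C_2/\rho}\,I$ for all $j$. When $d\ge3$ and $C_2>0$, this agrees with the chain rule $M_2=A_2M_3$ only if $C_1=1$. Proposition~\ref{prop:tight} shows that, for $d\ge4$ and $\sigma,C_2>0$, no example can avoid this restriction. It also shows that, for any $C_1$ with $C_3>1$, the bound is attained up to a factor independent of $d$.

\section{Case Study 2: Constraints on a Fine-Tuned Model}\label{sec:fairness}

For completeness, we turn to the second theorem of \cite{HCS}.

\subsection{Problem Setup}

An upstream model $f_p=\langle w,\Phi\rangle$ and a fine-tuned model $f_v=\langle r,\Phi\rangle$ share an embedding $\Phi:\R^\rho\to\R^N$. Fix data distributions $D_p,D_v$ and a conditioning variable $Z$. As in \cite{HCS}, assume that the derivatives
\[
g(x_1,z)=\partial_{x_1}\E_{D_p}[\Phi(X)\mid X_1=x_1,Z=z],\qquad
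g'(x_2,z)=\partial_{x_2}\E_{D_v}[\Phi(X)\mid X_2=x_2,Z=z]
\]
exist. The conditional dependence of the model $\langle u,\Phi\rangle$ on $X_1$ and on $X_2$ is measured by
\[
a(u)=\sup_{x_1,z}|\langle u,g(x_1,z)\rangle|,\qquad
b(u)=\sup_{x_2,z}|\langle u,g'(x_2,z)\rangle|.
\]
The tolerances achieved by the two models are $\varepsilon_p=a(w)$, $\varepsilon_v=a(r)$, and $\eta_v=b(r)$.\footnote{The display defining $\eta_v$ in \cite{HCS} has $f_p$ where the surrounding text and the proof have $f_v$. We follow the latter.}

\subsection{The Bounds Follow From Homogeneity}

\begin{theorem}[{\cite[Theorem 2]{HCS}}]\label{thm:fairness}
Suppose that the three tolerances are finite and that $\varepsilon_p,\eta_v>0$. Then
\[
\frac{\varepsilon_v}{\varepsilon_p}\,C_5\le\|r\|\le\eta_v\,C_6,
\]
where $C_5>0$ depends only on $w$ and $\Phi$, and $C_6<\infty$ depends only on $r/\|r\|$ and $\Phi$, for the fixed distributions and constraints.
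\end{theorem}

We prove this in Appendix~\ref{app:fairness}, using only that $a$ and $b$ are seminorms where they are finite. Our $C_6$ is the constant of \cite{HCS}, and with it the upper bound is an identity.

\section{Conclusion}

Splitting the error according to the actor who introduced it reduces the exponential bound to the Pythagorean theorem and one second-moment identity. The split is exact, so it also divides the final mean-squared error into nonnegative shares, one for each member of the chain.

\appendix
\section*{\LARGE Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

A chain with two actors already shows the idea.

\begin{example}
For $d=2$, we have $\hA_1\hA_2-A_1A_2=\Delta_1A_2+\hA_1\Delta_2$. The second term is linear in the centered matrix $\Delta_2$, and the first does not involve it. Their mean squares therefore add. These are at most $C_4$ and $C_3e_2$, respectively.
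\end{example}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (iii), all the noise entries are independent. Each has degree at most two in $\|\hM_j-M_j\|_F^2$, so $e_j$ is a polynomial in $\sigma^2$ and the entries of $A_j,\dots,A_d,M_j$. We may thus take the limit $\delta\to0$ by replacing these matrices with the corresponding Jacobians. Condition (i) persists, and the chain rule gives
\begin{equation}\label{eq:chain}
M_j=A_jM_{j+1}\quad(1\le j\le d),\qquad\text{where } M_{d+1}:=I_\rho .
\end{equation}

\paragraph{Orthogonal decomposition.}
By \eqref{eq:chain}, the matrix
\[
T_\tau:=\hA_1\cdots\hA_{\tau-1}\,\Delta_\tau M_{\tau+1}
\]
equals $\hA_1\cdots\hA_\tau M_{\tau+1}-\hA_1\cdots\hA_{\tau-1}M_\tau$. Hence $T_1+\dots+T_d$ telescopes to $\hM_1-M_1$. The term $T_\tau$ is linear in $\Delta_\tau$, which does not occur in $T_i$ for $i<\tau$. Averaging over $\Delta_\tau$ first gives $\E\langle T_i,T_\tau\rangle_F=0$, so
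\begin{equation}\label{eq:pythagoras}
e_1=\sum_{\tau=1}^d\E\|T_\tau\|_F^2 .
\end{equation}

\paragraph{Bounding each term.}
Since $\E\Delta_j=0$ and $\E[\Delta_j^\top\Delta_j]=m\sigma^2I$, any fixed matrices $A$ and $Y$ of compatible sizes satisfy
\begin{equation}\label{eq:one}
\E\|(A+\Delta_j)Y\|_F^2=\|AY\|_F^2+m\sigma^2\|Y\|_F^2 .
\end{equation}
For $A=A_j$ with $j<d$, this is at most $C_3\|Y\|_F^2$. Each factor $\hA_j$ of $T_\tau$ is independent of the product to its right. Conditioning on that product, we remove these factors one at a time from the left and obtain
\begin{equation}\label{eq:term}
\E\|T_\tau\|_F^2\le C_3^{\tau-1}\,\E\|\Delta_\tau M_{\tau+1}\|_F^2 .
\end{equation}
For $\tau=d$, the last expectation is $e_d$. For $\tau<d$, it is $m\sigma^2\|M_{\tau+1}\|_F^2\le C_4$, by \eqref{eq:one} with $A=0$. Substituting into \eqref{eq:pythagoras} gives \eqref{eq:main}.

\paragraph{Equality.}
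Let $h_1,\dots,h_{d-1}$ be the identity, with $C_1=1$, and let $h_d$ be linear with $\|A_d\|_F^2=C_2$. Then $\|A_jY\|_F^2=C_1\|Y\|_F^2$ and $\|M_{j+1}\|_F^2=C_2$ for all $j<d$, so every inequality above is an equality.
\end{proof}

\section{Additional Results for Section \ref{sec:explanations}}\label{app:additional}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. We first examine tightness for other values of $C_1$, working in the limit $\delta\to0$.

\begin{proposition}\label{prop:tight}
Let $\sigma,C_2>0$.
\begin{enumerate}
\item[(a)] For every $C_1$ and $d$, some chain has $e_1=C_3^{d-1}e_d$. If $C_3>1$, this is within a factor $1+C_2/(\rho(C_3-1))$ of the bound \eqref{eq:main}.
\item[(b)] If $d\ge4$ and equality holds in \eqref{eq:main}, then $C_1=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $h_d=0$ and $h_j(z)=\sqrt{C_1}\,z$ for $j<d$. Then $T_\tau=0$ for $\tau<d$, and \eqref{eq:term} is an equality for $\tau=d$. If $C_3>1$, the right side of \eqref{eq:main} is at most $C_3^{d-1}\bigl(e_d+C_4/(C_3-1)\bigr)$. The claim follows because $e_d=m\rho\sigma^2$.

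(b) Every term of \eqref{eq:pythagoras} must attain its bound. In particular, $\|M_j\|_F^2=C_2$ for $j=2,3,4$. There can also be no loss in removing $\hA_2$ from $T_3$, so
\[
\sigma^2\|A_2\|_F^2\,C_2=\E\|A_2\Delta_3M_4\|_F^2=C_1\E\|\Delta_3M_4\|_F^2=C_1m\sigma^2C_2 .
\]
Thus the $m\times m$ matrix $A_2$ has $\|A_2\|_F^2=mC_1$ and $\|A_2\|_2^2\le C_1$. All its singular values therefore equal $\sqrt{C_1}$, and $C_2=\|M_2\|_F^2=\|A_2M_3\|_F^2=C_1C_2$.
\end{proof}

\paragraph{Unequal dimensions.}
If $h_j$ has $m_j$ outputs, then \eqref{eq:one} holds with $m_j$ in place of $m$. The proof gives \eqref{eq:main} with $m=\max_jm_j$.

\paragraph{Direct access to the input.}
Suppose that $f_j(x)=h_j(x,f_{j+1}(x))$ for $j<d$. Split the Jacobian of $h_j$ into blocks $(B_j,A_j)$ and its noise into blocks $(\Gamma_j,\Delta_j)$. The full chain rule gives $M_j=B_j+A_jM_{j+1}$, and the corresponding report is $\hM_j=B_j+\Gamma_j+\hA_j\hM_{j+1}$. Therefore
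\[
(\hM_j-M_j)-\hA_j(\hM_{j+1}-M_{j+1})=\Gamma_j+\Delta_jM_{j+1}.
\]
Multiplying by $\hA_1\cdots\hA_{j-1}$ and summing gives the same decomposition of $\hM_1-M_1$, with $\Gamma_\tau+\Delta_\tau M_{\tau+1}$ in place of $\Delta_\tau M_{\tau+1}$ for $\tau<d$. This matrix is linear in actor $\tau$'s noise and has mean square $m\sigma^2(\rho+\|M_{\tau+1}\|_F^2)$. The proof then gives \eqref{eq:main} with $C_4=m\sigma^2(\rho+C_2)$.

\section{Proof of Theorem \ref{thm:fairness}}\label{app:fairness}

\begin{proof}
The set $U=\{u\in\R^N:a(u)<\infty\}$ is a subspace containing $w$ and $r$, and $a$ is a seminorm on it. Since $U$ is finite-dimensional, $K=\sup\{a(u):u\in U,\ \|u\|=1\}$ is finite. It is positive because $a(w)>0$. With $C_5=a(w)/K$,
\[
\frac{\varepsilon_v}{\varepsilon_p}\,C_5=\frac{a(r)}{K}\le\|r\| .
\]
Since $b(r)=\eta_v>0$, we have $r\ne0$. With $C_6=1/b(r/\|r\|)$, homogeneity gives $\|r\|=\eta_vC_6$.
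\end{proof}

\end{document}
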